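# A SHORT PROOF THAT FORECASTERS' PREFERENCES ARE GENERICALLY RECOVERABLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lieli and Stinchcombe showed that, outside a totally small set, a forecaster's utility function is determined up to affine equivalence by optimal forecasts, and even by one optimal forecast from each of a dense sequence of forecasting problems. This note gives a short, self-contained proof of the whole theorem. Identification comes from the fact that two independent vectors in $\mathbb R^3$ have only one common normal direction. Genericity comes from the fact that a quadratic has at most two roots.

## 1. Introduction

The aim of this note is to simplify the proof of Theorem 1 of Lieli and Stinchcombe (2008), henceforth LS. The theorem concerns an expected utility maximizing forecaster who is observed as both beliefs and the menu of allowable forecasts vary. It says that preferences can be recovered when certain three-way ties are absent, and that their absence is generic in both a topological and a measure theoretic sense.

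### 1.1. Earlier Work on Recoverability

LS begin with three outcomes. They sort utility functions into cases by the pattern of optimal forecasts on the boundary of the simplex. For each of the two admissible cases they set up six equations in six unknowns and show that the determinant is non-zero. Induction and continuity then give the general result. For genericity, they count dimensions of manifolds and pass from finite to compact to $\sigma$-compact outcome sets.

The proof below has no classification of utility functions, no determinants and no manifolds. It compares differences between rows of the utility matrix, which leaves two unknown numbers, and the hypothesis on ties forces them to be equal. Both forms of genericity follow from one perturbation, by squared error loss, that works on every outcome set.

Several ingredients are borrowed. The reduction to three outcomes and the breaking of ties by mixing in a point mass are from LS. The proportionality of payoff differences between jointly optimal actions is central to Morris and Ui's (2004) study of best response equivalence. Pęski and Stewart (2025) use the graph of such pairs of actions in a related way. On a fixed menu the factor of proportionality can vary from pair to pair, so this idea does not by itself give the theorem. Proving genericity along a fixed direction is the probe method of Hunt, Sauer and Yorke (1992), adapted to convex sets by Anderson and Zame (2001). No result from these papers is assumed here.

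The journal version of LS is Lieli and Stinchcombe (2013), and Lieli, Stinchcombe and Grolmusz (2019) apply the theory to Bregman and generalized piecewise linear losses. Numbering and comparisons in this note refer to the 2008 text, which contains the only earlier proof that I have examined.

### 1.2. Outline and Summary

Section 2 gives the definitions and the binary case. Section 3 states the theorem and explains the role of its hypothesis. The Appendix proves genericity and then identification.

## 2. Basics

### 2.1. Utility Functions and Forecasts

Forecasts and outcomes lie in a set $D\subset\mathbb R$ with at least two points. As in LS, $D$ is a countable union of relatively open sets with compact closure in $D$. Thus $D$ is locally compact and $\sigma$-compact. The space $C(D\times D)$ of continuous functions, with uniform convergence on compact sets, is separable and completely metrizable.

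The utility of forecast $x$ at outcome $y$ is $u(x,y)$. Subtracting $u(y,y)$ affects no choice, so attention is restricted to the **canonical** utility functions,
$$\mathcal C=\{u\in C(D\times D): u(y,y)=0\text{ for all }y\}.$$
Those with **no bias in case of certainty** form the convex cone
$$\mathcal C_{nbcc}=\{u\in\mathcal C: u(x,y)<0\text{ whenever }x\ne y\}.$$

Let $\mathcal A(D)$ be the set of pairs $(F,p)$ in which $F\subset D$ is non-empty and compact and $p$ belongs to $\Delta(F)$, the Borel probabilities on $F$. It carries the Hausdorff metric in $F$ and the Prokhorov metric, that is, weak convergence, in $p$. Point mass at $y$ is $\delta_y$. Write $u_x=u(x,\cdot)$ for the **row** of $u$ at $x$, and put
$$u_x\cdot p=\int u(x,y)\,p(dy),\qquad Br(p\mid F,u)=\operatorname*{arg\,max}_{x\in F}\;u_x\cdot p .$$

**Definition 1.** Utility functions $u$ and $v$ are **forecast equivalent**, $u\sim_{Br}v$, if $Br(p\mid F,u)=Br(p\mid F,v)$ throughout $\mathcal A(D)$. They are **affinely equivalent**, $u\sim_{aff}v$, if $v(x,y)=ru(x,y)+g(y)$ for some $r>0$ and continuous $g$.

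For canonical $u$ and $v$, setting $x=y$ gives $g=0$, so affine equivalence means $v=ru$ with $r>0$.

### 2.2. The Binary Case

Fix $u\in\mathcal C_{nbcc}$ and $x\ne y$. For $p\in\Delta(\{x,y\})$,
$$(u_x-u_y)\cdot p=u(x,y)p(y)-u(y,x)p(x).$$
Hence $x$ and $y$ tie at exactly one distribution on $\{x,y\}$, namely
$$q_{xy}=\frac{u(x,y)\,\delta_x+u(y,x)\,\delta_y}{u(x,y)+u(y,x)}. \tag{1}$$
If they also tie at $q_{xy}$ under some $v\in\mathcal C$, then $v(x,y)u(y,x)=v(y,x)u(x,y)$. In that case $v$ is a multiple of $u$ on $\{x,y\}\times\{x,y\}$.

### 2.3. Small and Large Sets

A countable union of relatively closed subsets of $\mathcal C_{nbcc}$ with empty relative interior is **Baire small**.

A Borel set $S\subset\mathcal C_{nbcc}$ is **relatively shy** if, for every $c\in\mathcal C_{nbcc}$, neighborhood $U$ of $c$ and $\epsilon>0$, some compactly supported probability $\eta$ on $\mathcal C_{nbcc}$ satisfies
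$$\eta\big(U\cap[\epsilon\,\mathcal C_{nbcc}+(1-\epsilon)c]\big)=1
\quad\text{and}\quad
\eta(S+w)=0\ \text{ for all }w\in C(D\times D).$$
As usual, subsets of small sets count as small in both senses.

**Definition 2.** A subset of $\mathcal C_{nbcc}$ is **totally small** if it is Baire small and relatively shy. Its complement is then **totally large**.

## 3. Nonparametric Identification

### 3.1. Three-Way Ties

**Definition 3.** A three-point set $F\subset D$ is **regular** for $u\in\mathcal C_{nbcc}$ if $Br(p\mid F,u)\neq F$ for every $p\in\Delta(F)$ that lacks full support. The class $\mathcal G$ consists of those $u\in\mathcal C_{nbcc}$ for which some dense $D'\subset D$ has all of its three-point subsets regular.

This is the class in Definition 7 of LS. If $x,y,z$ all tie at a distribution on $\{x,y\}$, that distribution must be $q_{xy}$. So $F$ is regular if and only if
$$(u_z-u_x)\cdot q_{xy}\ne0\quad\text{for every labeling }F=\{x,y,z\}. \tag{2}$$

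### 3.2. A Totally Large Set of Preferences Can Be Recovered

**Theorem 1** (Lieli and Stinchcombe).

**A.** *If $u\in\mathcal G$ and $v\in\mathcal C_{nbcc}$, then $u\sim_{Br}v$ if and only if $u\sim_{aff}v$.*

**B.** *If $u\in\mathcal G$, the sequence $(F_n,p_n)$ is dense in $\mathcal A(D)$, and $\hat y_n\in Br(p_n\mid F_n,u)$ for every $n$, then*
$$\{v\in\mathcal C:\hat y_n\in Br(p_n\mid F_n,v)\text{ for all }n\}=\{ru:r\ge0\}.$$

**C.** *$\mathcal G$ is a totally large subset of $\mathcal C_{nbcc}$.*

Part B says that the observations pin down the affine equivalence class of $u$. The only other canonical function that fits them is $v=0$, which fits all data and is not in $\mathcal C_{nbcc}$.

Example 4 of LS shows what regularity is for. There $D=\{1,2,4\}$, $u(x,y)=-|x-y|$, and a forecast equivalent $v$ satisfies
$$v_1-v_2=3(u_1-u_2),\qquad v_4-v_2=\tfrac12(u_4-u_2).$$
The proof shows that two relations of this form hold on every three-point set, and that (2) makes the two factors agree.

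## Appendix: Proofs

LS define total smallness for separable, topologically complete convex sets. The first lemma only confirms that $\mathcal C_{nbcc}$ is such a set. It uses the standard device of taking reciprocals, which also underlies their metric.

**Lemma 1.** *$\mathcal C_{nbcc}$ is separable and completely metrizable.*

*Proof.* Write the complement of the diagonal in $D\times D$ as the union of non-empty compact sets $K_1,K_2,\dots$. The functions $f_m(u)=\max_{K_m}u$ are continuous, and $\mathcal C_{nbcc}$ is the part of $\mathcal C$ where all of them are negative. So $u\mapsto(u,(1/f_m(u))_m)$ is a homeomorphism from $\mathcal C_{nbcc}$ onto the closed subset $\{(u,s):s_mf_m(u)=1\text{ for all }m\}$ of the separable, completely metrizable space $\mathcal C\times(-\infty,0]^{\mathbb N}$. ∎

**Lemma 2.** *$\mathcal C_{nbcc}\setminus\mathcal G$ is totally small.*

*Proof.* For distinct $x,y,z\in D$, define a continuous quadratic form on $C(D\times D)$ by
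$$P_{xyz}(w)=w(z,x)w(x,y)+w(z,y)w(y,x)-w(x,y)w(y,x).$$
By (1), the left side of (2) is $P_{xyz}(u)/[u(x,y)+u(y,x)]$. Fix a countable dense $D'\subset D$. Then $\mathcal C_{nbcc}\setminus\mathcal G$ is contained in the union $S$ of the countably many relatively closed sets
$$S_{xyz}=\{u\in\mathcal C_{nbcc}:P_{xyz}(u)=0\},\qquad x,y,z\in D'\text{ distinct}.$$

Let $h(x,y)=-(x-y)^2$. For every $w\in C(D\times D)$, the polynomial $t\mapsto P_{xyz}(w+th)$ has at most two roots, because its coefficient of $t^2$ is
$$P_{xyz}(h)=2(x-y)^2(z-x)(z-y)\ne0 .$$

Take any $c\in\mathcal C_{nbcc}$. The ray $\{c+th:t\ge0\}$ stays in $\mathcal C_{nbcc}$ and meets $S_{xyz}$ at most twice. So $c$ is not interior to $S_{xyz}$, and $S$ is Baire small.

Given also $U$ and $\epsilon$, let $\eta$ be the law of $c+th$ with $t$ uniform on $[0,\tau]$, where $\tau>0$ is small enough to keep this compact segment in $U$. The segment lies in $\epsilon\,\mathcal C_{nbcc}+(1-\epsilon)c$, since
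$$c+th=\epsilon\big(c+(t/\epsilon)h\big)+(1-\epsilon)c.$$
For each $w$, only countably many $t$ have $c-w+th\in S$. Hence $\eta(S+w)=0$, and $S$ is relatively shy. ∎

### Proof of Theorem 1

Lemma 2 is statement C. For A and B, fix $u\in\mathcal G$, with $D'$ as in Definition 3. Parts I and II show that any $v\in\mathcal C$ satisfying
$$Br(p\mid F,u)\subset Br(p\mid F,v)\quad\text{for all finite }F\subset D\text{ and }p\in\Delta(F) \tag{3}$$
equals $ru$ for some $r\ge0$. Part III derives (3) from the data in B.

**Part I: Three points.** Let $F$ be regular for $u$, and regard rows and distributions on $F$ as vectors in $\mathbb R^3$. Call two distinct forecasts *linked* if both are $u$-optimal in $F$ at some $p$ with full support.

Every $x\in F$ is linked to another forecast. Indeed, the continuous function
$$p\mapsto u_x\cdot p-\max_{y\in F\setminus\{x\}}u_y\cdot p$$
is positive near $\delta_x$ and negative near the other point masses, so it vanishes somewhere in the convex set of distributions with full support. Three points cannot be split into pairs, so some forecast $z$ is linked to both of the others, $x$ and $y$.

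Let $p$ link $x$ and $z$. Apply (3) to $(F,p)$ and to $(\{x,z\},q_{xz})$. It shows that $v_x-v_z$, like the non-zero vector $u_x-u_z$, is orthogonal to both $p$ and $q_{xz}$. These two distributions are linearly independent, since only $p$ gives mass to $y$. So $v_x-v_z$ is a multiple of $u_x-u_z$. The same holds with $y$ in place of $x$, and there are numbers $a,b$ with
$$v_x-v_z=a(u_x-u_z),\qquad v_y-v_z=b(u_y-u_z). \tag{4}$$

At $q_{xy}$, the forecasts $x$ and $y$ tie under $u$. By (3) on the menu $\{x,y\}$, they also tie under $v$. Taking the inner product of both equations in (4) with $q_{xy}$ and subtracting therefore gives
$$0=(a-b)\,(u_x-u_z)\cdot q_{xy}.$$
By (2), $a=b$. Now (4) says that the three rows of $v-au$ on $F\times F$ are equal. Its diagonal is zero, so $v=au$ on $F\times F$.

**Part II: General $D$.** If $D$ has two points, then $v=ru$ for some $r$ by (3) and Section 2.2. Otherwise $D'$ has at least three points, and Part I attaches a factor $a$ to each of its three-point subsets. Two subsets that share points $x\ne y$ have the same factor, $v(x,y)/u(x,y)$. Any three-point subset can be changed into any other one point at a time, so all the factors equal a single $r$. Thus $v=ru$ on $D'\times D'$, and by continuity on $D\times D$. Applying (3) at point masses gives $v\le0$, so $r\ge0$.

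This proves A. Forecast equivalence implies (3), and $v\in\mathcal C_{nbcc}$ rules out $r=0$. Conversely, multiplying $u$ by $r>0$ changes no optimal forecast.

**Part III: Dense sequences.** Every $ru$ with $r\ge0$ fits the data in B. Conversely, suppose that $v\in\mathcal C$ fits them. To prove (3), let $F$ be finite, $p\in\Delta(F)$ and $x\in Br(p\mid F,u)$. For $0<\epsilon<1$, put $p^\epsilon=(1-\epsilon)p+\epsilon\delta_x$. Since $x$ is optimal at $p$ and uniquely optimal at $\delta_x$,
$$Br(p^\epsilon\mid F,u)=\{x\}.$$

Choose indices $n_k$, with repetition allowed, such that $(F_{n_k},p_{n_k})\to(F,p^\epsilon)$. The sets $F_{n_k}$ eventually lie in a compact neighborhood $K$ of $F$ in $D$. After passing to a subsequence, $\hat y_{n_k}$ converges to some $x'\in F$. Each $z\in F$ is a limit of points $z_k\in F_{n_k}$, and for both $w=u$ and $w=v$,
$$w_{\hat y_{n_k}}\cdot p_{n_k}\ge w_{z_k}\cdot p_{n_k}.$$
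Uniform continuity of $w$ on $K\times K$ and weak convergence give $w_{x'}\cdot p^\epsilon\ge w_z\cdot p^\epsilon$ for all $z\in F$. With $w=u$, this forces $x'=x$. With $w=v$, it then says that $x\in Br(p^\epsilon\mid F,v)$. Letting $\epsilon\to0$ gives $x\in Br(p\mid F,v)$. This is (3), and B follows from Part II. ∎
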